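# Global and Local Information When the Revealed Labels Are Adversarial

Claude

*Autonomous unpublished manuscript*

## Abstract

In the labeled stochastic block model, the clusters of a random $p$-fraction of the nodes are revealed along with the graph. For two clusters above the Kesten–Stigum bound, any $p>0$ lets a local algorithm match the best global one, even if the revealed labels are subject to independent noise.

We ask how much of this survives when an adversary tampers with the revealed labels. If the adversary may flip an $\epsilon$-fraction of them, we find the exact tolerance of both local and global algorithms as $p\to0$. The local tolerance is given by least-absolute-deviation *linear* regression of the root of a broadcast tree on its leaves, and the global tolerance by unrestricted regression. The first is positive and strictly smaller than the second everywhere above the Kesten–Stigum bound. If the adversary may also change which nodes are revealed, the local tolerance drops to $\Theta((\log 1/p)^{-\alpha})$ for an explicit $\alpha$, while the global tolerance is unchanged. In this case every local algorithm can be reduced to guessing without a single false label.

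## 1 Introduction

The stochastic block model [HLL83] is a standard test case for clustering algorithms. In its sparse two-cluster form, each of $n$ nodes has a hidden sign. Two nodes are joined with probability $a/n$ if their signs agree and with probability $b/n$ otherwise. Write $d=(a+b)/2$ and $\lambda=(a-b)/(a+b)$.

As predicted by Decelle et al. [DKMZ11], a partition correlated with the hidden one can be found exactly when $d\lambda^2>1$ [MNS15, Mas14, MNS18]. This condition is the Kesten–Stigum bound. Above it, the best achievable accuracy is $\frac12+\mathsf T^*$, where $\mathsf T^*$ is the advantage in a reconstruction problem on trees [MNS16, YP22].

### 1.1 The block model with unreliable labels

Kanade, Mossel and Schramm [KMS14] studied the model in which each node's label is also revealed with a small probability $p$. Without labels, an algorithm that decides each node from a small neighborhood cannot beat guessing. With labels, they showed that such a *local* algorithm attains accuracy $\frac12+\mathsf T^*$ when $d\lambda^2$ is large. They conjectured that global information never helps for two clusters, and asked about other kinds of label noise. After further work on local algorithms with side information [MX16, CLR16], Yu and Polyanskiy [YP22] proved the conjecture for the block model. Their result covers labels observed through independent symmetric noise, at any flip rate below $1/2$.

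A separate line of work lets an adversary modify the *graph*. Global algorithms tolerate a small linear number of edge changes down to the Kesten–Stigum bound [DdNS21, MRW24], while unlimited "helpful" changes move the threshold [MPW16].

The closest work on adversarial *labels* is that of Hopkins and Li [HL24], on a single broadcast tree. They show that an adversary who chooses a polynomially small fraction of the leaves can hide the root. They also show that belief propagation withstands corruptions at random positions when the signal-to-noise ratio exceeds a multiple of $\log d$.

### 1.2 Two uses of a few labels

A global algorithm can find the partition from the graph alone, and needs the labels only to decide which side is which. A local algorithm needs them to get started at all. Under independent noise these two tasks have the same threshold, but an adversary might be able to separate them. The negative result of [HL24] does not settle the matter, because in a graph a single set of corrupted labels has to mislead most of the nodes at once.

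**Question 1.** What fraction of false labels can a local algorithm tolerate? Can a global algorithm tolerate more?

In practice, labeled nodes are also rarely a perfectly uniform sample.

**Question 2.** Suppose that every revealed label is correct, and that almost all of the revealed nodes are chosen at random. Do local algorithms still work?

### 1.3 Our results

Let $\tau$ be the broadcast process on a $\mathrm{Poisson}(d)$ Galton–Watson tree with root $\rho$, and let $\partial T_L$ be level $L$ of the tree. Define

$$
\epsilon_{\rm loc}=\lim_{L\to\infty}\frac12\Big(1-\min_{c}\ \mathbb E\Big|\tau_\rho-\sum_{x\in\partial T_L}c_x\tau_x\Big|\Big), \tag{1}
$$

where the coefficients may depend on the unlabeled tree. If arbitrary functions of the leaf labels are allowed in place of linear ones, the same formula gives $\mathsf T^*$. All our results hold for every $a>b>0$ with $d\lambda^2>1$.

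**Theorem 1 (Informal version).** Let an adversary flip an $\epsilon$-fraction of the revealed labels. If $\epsilon<\epsilon_{\rm loc}$, algorithms of constant radius come arbitrarily close to accuracy $\frac12+\mathsf T^*$. If $\epsilon>\epsilon_{\rm loc}$ and $p\to0$, no local algorithm can even find a correlated partition.

**Theorem 2 (Informal version).** If the adversary may also reveal and hide labels, local algorithms tolerate a fraction

$$
\Theta\big((\log 1/p)^{-\alpha}\big),\qquad \alpha=\frac{\log(1/\lambda)}{\log d},
$$

of changes. The upper bound holds even for an adversary who reports only correct labels.

**Theorem 3 (Informal version).** Against an adversary who flips labels, whether or not it also reveals and hides them, the tolerance of global algorithms as $p\to 0$ is exactly $\mathsf T^*$.

Proposition 1 shows that $0<\epsilon_{\rm loc}<\mathsf T^*$. Thus global information strictly helps against false labels, throughout the regime in which recovery is possible. Theorem 2 answers Question 2 in the negative.

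Linear regression appears for the following reason. A local algorithm can amplify a linear correlation between the revealed labels and the far boundaries of their neighborhoods. Conversely, if each label is uncorrelated with each boundary node separately, no information leaves its neighborhood along a tree.

Several ingredients come from earlier work. The duality between $L^1$ regression and correlation-free perturbations is familiar from agnostic learning [KKMS08, DFTWW15]. Our algorithm uses the Bethe Hessian of [SKZ14], whose outliers are studied in [SZ25, DM26]. Counting these outliers by the Ihara–Bass formula, and truncating degrees to obtain robustness, follows [MRW24]. The final boosting step follows [MNS16].

### Open Problems

We do not know the analogue of (1) for three or more clusters, where the labels must identify a whole permutation. It would also be interesting to find the constant in Theorem 2, and the exact local tolerance when $p$ is not small.

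## 2 Model

### 2.1 Stochastic Block Model

Fix $a>b>0$, and set

$$
d=\frac{a+b}2,\qquad \eta=\frac b{a+b},\qquad \lambda=1-2\eta,\qquad \mu=d\lambda^2 .
$$

We assume $\mu>1$ throughout, so that also $d\lambda>1$. The labels $\sigma\in\{\pm1\}^n$ are uniform. Given $\sigma$, each pair $uw$ is an edge of $G$ independently with probability $d(1+\lambda\sigma_u\sigma_w)/n$. We write $G_r(v)$ for the subgraph induced by the nodes within distance $r$ of $v$, and $\partial G_r(v)$ for the nodes at distance exactly $r$.

The set $R$ contains each node independently with probability $p$. The parameter $p$ is fixed as $n\to\infty$, and "a.a.s." means with probability tending to one in this limit.

**Adversaries:** An adversary sees $(G,\sigma,R)$ and produces $y\in\{-1,0,1\}^n$, where $0$ means "not revealed". The algorithm receives $(G,y)$.

- An *$\epsilon$-editor* produces a $y$ that differs from the honest vector $\sigma\mathbf 1_R$ in at most $\epsilon pn$ entries.
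- An *$\epsilon$-liar* is an $\epsilon$-editor whose $y$ has support exactly $R$.
- An editor is *truthful* if $y_u\in\{0,\sigma_u\}$ for every $u$.

**Local Algorithms:** Attach independent uniform random variables to the nodes and edges. An algorithm has *radius $r$* if its output $\hat\sigma_v$ is a function of the rooted graph $G_r(v)$, decorated with these variables and with $y$. The function is the same at all nodes, and may depend on $n$ and the parameters. The *accuracy* of an algorithm is the fraction of nodes with $\hat\sigma_v=\sigma_v$.

### 2.2 Information Flow on Trees

**Broadcast Process:** Let $T$ be a $\mathrm{Poisson}(d)$ Galton–Watson tree with root $\rho$. Let $T_L$ be its restriction to depth $L$. For a node $x$, let $|x|$ be its depth and $x^-$ its parent. The label $\tau_\rho$ is uniform, and each child flips its parent's label independently with probability $\eta$. Put

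$$
m_L=\mathbb E[\tau_\rho\mid T_L,\tau_{\partial T_L}],\qquad \mathsf T^*=\lim_{L\to\infty}\tfrac12\mathbb E|m_L| .
$$

The limit is decreasing, and it is positive because $\mu>1$ [EKPS00].

We use the standard coupling of neighborhoods with trees. Its proof in [MNS15] is written for one root and is the same for two. Independent marks on nodes and edges, such as membership in $R$, may be included.

**Lemma 1 ([MNS15]).** There is $c_0>0$ such that, for $r\le 2c_0\log n$, the labeled $r$-neighborhoods of two fixed nodes can be coupled to agree a.a.s. with two independent copies of $(T_r,\tau)$.

By Chebyshev's inequality, the average over nodes of a uniformly bounded function of the $r$-neighborhood is then within $o(1)$ of its expectation on the tree, in probability. For fixed $r$, the neighborhood size has bounded moments. So the same holds for any fixed function that is bounded by a polynomial in that size.

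**Lemma 2 ([YP22, Theorem 4]).** Pass each label on $\partial T_h$ independently through a fixed symmetric channel whose output is not independent of its input. As $h\to\infty$, the best estimator of $\tau_\rho$ from $T_h$ and the outputs is correct with probability tending to $\frac12+\mathsf T^*$.

**Linear Reconstruction:** Define

$$
\delta(T_L)=\min_c\mathbb E\Big[\big|\tau_\rho-\textstyle\sum_{x\in\partial T_L}c_x\tau_x\big|\ \Big|\ T_L\Big],\qquad \delta_L=\mathbb E\,\delta(T_L).
$$

Then (1) reads $\epsilon_{\rm loc}=\lim_L(1-\delta_L)/2$. By convexity, optimizers here and below can be taken invariant under automorphisms of the tree.

Set $e_\rho=\tau_\rho$ and $e_x=\tau_x-\lambda\tau_{x^-}$. Given coefficients on $\partial T_L$, extend them upward by $c_x=\lambda\sum_{w:\,w^-=x}c_w$. Then for each $j\le L$,

$$
\sum_{x\in\partial T_j}c_x\tau_x=\sum_{x\in T_j}c_xe_x . \tag{2}
$$

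**Lemma 3.** On a fixed finite tree, let $f=\sum_xc_xe_x$ and $s^2=\sum_xc_x^2$, for arbitrary reals $c_x$. Then

$$
\Pr[|f|>t]\le2e^{-t^2/2s^2},\qquad \mathbb E|f|\ge\tfrac14(1-\lambda^2)^{3/2}s .
$$

*Proof.* In breadth-first order the $e_x$ are martingale differences. Each has conditional range of length $2$ and variance at least $1-\lambda^2$. The tail bound is the Azuma–Hoeffding inequality, and it gives $\mathbb Ef^4\le16s^4$. Also $\mathbb Ef^2\ge(1-\lambda^2)s^2$. Hölder's inequality gives $\mathbb E|f|\ge(\mathbb Ef^2)^{3/2}(\mathbb Ef^4)^{-1/2}$, which is the second claim. ∎

The next lemma shows that optimal linear reconstruction is insensitive to independent noise at the leaves.

**Lemma 4.** The sequence $\delta_L$ is nondecreasing, so the limit (1) exists. For every $\theta>0$ there are $j\ge1$ and uniformly bounded coefficients $c_x=c_x(T_j)$ such that

$$
\mathbb E\Big|\tau_\rho-\sum_{x\in\partial T_j}c_x\tau_x\Big|\le1-2\epsilon_{\rm loc},\qquad \mathbb E\sum_{x\in\partial T_j}c_x^2\le\theta .
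$$

*Proof.* Let $f=\sum_{x\in\partial T_L}c_x\tau_x$ attain $\delta(T_L)$, and extend $c$ upward. For $x\in\partial T_j$ put $\bar c_x=\mathbb E[c_x\mid T_j]$. By (2),

$$
\sum_{x\in\partial T_j}\bar c_x\tau_x=\mathbb E[f\mid T_j,\tau_{T_j}].
$$

By Jensen's inequality this estimator has mean absolute error at most $\delta_L$. Hence $\delta_j\le\delta_L$, and so $\delta_L\le1-2\epsilon_{\rm loc}$ for all $L$.

Since $\delta(T_L)\le1$, we have $\mathbb E[\,|f|\mid T_L]\le2$. Lemma 3 therefore gives $\sum_{x\in T_L}c_x^2\le C:=64(1-\lambda^2)^{-3}$ on every tree. Some level $1\le j\le L$ then has $\mathbb E\sum_{x\in\partial T_j}c_x^2\le C/L$. By Jensen's inequality the same bound holds for $\bar c$, and $|\bar c_x|\le\sqrt C$. Take $L\ge C/\theta$. ∎

## 3 Recovery below the thresholds

In this section we prove the positive halves of the three theorems. Each holds a.a.s. for all admissible $y$ simultaneously, so the adversary may even see the algorithm's random variables.

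**Theorem 1(a).** Let $\epsilon<\epsilon_{\rm loc}$, $p\in(0,1]$ and $\gamma>0$. There is an algorithm of constant radius whose accuracy against every $\epsilon$-liar is a.a.s. at least $\frac12+\mathsf T^*-\gamma$.

**Theorem 2(a).** There is $c=c(a,b)>0$ such that the following holds for $p\le1/32$, $\epsilon\le c(\log1/p)^{-\alpha}$ and $\gamma>0$. There is an algorithm of constant radius whose accuracy against every $\epsilon$-editor is a.a.s. at least $\frac12+\mathsf T^*-\gamma$.

**Theorem 3(a).** Let $\epsilon<\mathsf T^*$, $p\in(0,1]$ and $\gamma>0$. There is a global algorithm whose accuracy against every $\epsilon$-editor is a.a.s. at least $\frac12+\mathsf T^*-\gamma$.

We first describe the idea. An adversarial $y$ cannot be analyzed on the tree, so we need a statement that holds for all vectors. We construct a bounded nearest-neighbor matrix $K$ with an isolated eigenvalue whose eigenvector $\phi$ is correlated with $\sigma$. A polynomial in $K$ of constant degree then approximates the projection onto $\phi$ in operator norm. After this projection, all that remains of $y$ is one scalar, and we only have to keep that scalar positive.

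Fix $q\in(0,1)$ with $(1-q)\mu>1$. *Hold out* each edge independently with probability $q$. The remaining graph $G'$ is a block model with the same $\lambda$ and with mean degree $d'=(1-q)d$. Let $A$ and $D$ be its adjacency and degree matrices, and let $\Pi$ be the coordinate projection onto the nodes of $G'$-degree at most $\Delta$. For $z\in(0,1)$ define

$$
H(z)=I-zA+z^2(D-I),\qquad g_0=1+2\Delta,\qquad K=\Pi\,(g_0I-H(z))\,\Pi .
$$

The matrix $K$ is symmetric, has nonnegative entries, and is diagonally dominant. Its spectrum lies in $[0,g_0+\Delta]$. We write $\mathrm{sgn}_t(x)=\mathrm{sgn}(x)\mathbf 1\{|x|>t\}$, with $\mathrm{sgn}(0)=0$.

> **Algorithm 1.**
>
> **Input:** $(G,y)$, coefficients $c_x(T_j)$, polynomial $P$, depth $h$, cutoff $t'$.
>
> 1. Hold out edges and form $K$.
> 2. Each $u$ for which $G_{j+1}(u)$ is a tree does the following. For every $x\in\partial G_j(u)$, it sends the number $y_u\,c_x(G_j(u))/(qd\lambda)$ to each child joined to $x$ by a held-out edge. Let $X_w$ be the total received by $w$.
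> 3. Compute $Y=P(K)X$.
> 4. Each $v$ for which $G_{h+1}(v)$ is a tree does the following. For $x\in\partial G_h(v)$, let $k_x$ be the number of held-out children of $x$, and let $\hat U_x$ be the sum of $Y$ over them, divided by $qd\lambda$. Output the most likely root label, treating $(k_x,\mathrm{sgn}_{t'}\hat U_x)$ as the output of the channel $\tau_x\mapsto(k_x,\mathrm{sgn}\,U_x)$ of Lemma 6. All other nodes guess.

The radius of the algorithm is bounded in terms of $j$, $h$ and $\deg P$. We analyze it in three steps.

**Lemma 5.** There are constants $z,\Delta,\kappa>0$ with the following property. Let $\phi$ be an eigenvector for the second largest eigenvalue of $K$, with $\|\phi\|^2=n/\kappa^2$ and $\langle\phi,\sigma\rangle\ge0$. Then $\langle\phi,\sigma\rangle/n\to1$ in probability. Moreover, for every $\theta>0$ there is a polynomial $P$, independent of $n$, such that a.a.s.

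$$
\|P(K)-\phi\phi^{\mathsf T}/n\|\le\theta . \tag{3}
$$

*Proof.* In this proof all trees are $\mathrm{Poisson}(d')$ trees. Put $\mu'=d'\lambda^2>1$ and $\zeta=1/(d'\lambda)$, so that $\zeta<1/\sqrt{d'}$. We will choose $z\in(\zeta,1/\sqrt{d'})$.

*At most two eigenvalues exceed $g_0$.* By [BLM18, Theorem 4], a.a.s. all but two eigenvalues of the non-backtracking matrix $B$ of $G'$ have modulus at most $\sqrt{d'}+o(1)$. The Ihara–Bass formula [Bas92] states that

$$
\det(I-sB)=(1-s^2)^{|E(G')|-n}\det H(s).
$$

Hence $\det H(s)$ has at most two zeros in $(0,z)$, counted with multiplicity. The eigenvalues of the symmetric matrices $H(s)$ can be parametrized analytically in $s$, and $H(0)=I$. So $H(z)$ has at most two negative eigenvalues. By interlacing, $K$ has at most two eigenvalues above $g_0$.

*A test vector.* On the tree, let

$$
\xi_u=\lim_{L\to\infty}\zeta^L\sum_{w:\ \mathrm{dist}(u,w)=L}\tau_w .
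$$

For a child $x$ of $\rho$, let $W_x$ be the same limit taken over the descendants of $x$ only. The variables $\xi_\rho$ and $W_x$ are $L^2$ martingale limits. Their conditional means given $\tau_\rho$ and $\tau_x$ are $\tau_\rho$ and $\tau_x$ respectively, and their second moment is $\omega=\sum_{i\ge0}\mu'^{-i}=\mu'/(\mu'-1)$. We have

$$
\xi_\rho=\zeta\sum_xW_x,\qquad \xi_x=W_x+\zeta(\xi_\rho-\zeta W_x).
$$

Writing $D_\rho$ for the degree of the root, it follows that

$$
(H(z)\xi)_\rho=(z-\zeta)\big(z(D_\rho-1)-1/\zeta\big)\xi_\rho .
$$

Size-biasing a Poisson degree adds one child, so

$$
\mathbb E[D_\rho\xi_\rho^2]=d'(\omega+2\zeta\lambda+\zeta^2\omega)=d'\omega+\omega+1 .
$$

Therefore

$$
\mathbb E[\xi_\rho(H(z)\xi)_\rho]=(z-\zeta)\big(z(d'\omega+1)-\omega/\zeta\big). \tag{4}
$$

At $z=\zeta$ the second factor equals $\zeta(1-d'\mu')<0$. Fix $z$ slightly above $\zeta$, so that (4) is negative.

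Let $M(u,w)$ count the non-backtracking paths of length $L$ from $u$ to $w$ in $G'$ that use only nodes of degree at most $\Delta$. Put $\chi=\zeta^LM\sigma$. By Lemma 1, $\langle\chi,H(z)\chi\rangle/n$ converges in probability. Its limit tends to (4) when we let $\Delta\to\infty$ (dominated convergence) and then $L\to\infty$. Fix $L$ and $\Delta$ for which this limit is negative. Then $\|\chi\|^2/n$ has a positive limit, and $\langle\chi,K\chi\rangle/\|\chi\|^2$ converges to some $g>g_0$.

*Two separated outliers.* For $s\in(0,1]$ define on the tree

$$
a_t(s)=\mathbb E\sum_wK^t(\rho,w)\,s^{|w|}.
$$

Since $\mathbb E[\tau_\rho\tau_w\mid T]=\lambda^{|w|}$, Lemma 1 gives

$$
\langle\sigma,K^t\sigma\rangle/n\to a_t(\lambda),\qquad \langle\mathbf 1,K^t\mathbf 1\rangle/n\to a_t(1).
$$

So the spectral measures of $K$ at $\sigma/\sqrt n$ and at $\mathbf 1/\sqrt n$ converge weakly in probability to deterministic measures $\nu_2$ and $\nu_1$. The largest points of their supports are

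$$
g_2=\lim_ta_t(\lambda)^{1/t},\qquad g_1=\lim_ta_t(1)^{1/t}.
$$

Entrywise, $M\le z^{-L}K^L$. Hence the limit of $\langle\chi,K^t\chi\rangle/n$ is at most $(\zeta/z)^{2L}a_{t+2L}(\lambda)$. By Jensen's inequality this limit is at least a constant times $g^t$. Thus $g_2\ge g>g_0$.

Now fix $s<\min(\lambda,\Delta^{-1/2})$. Only two eigenvalues exceed $g_0$, so

$$
\mathbb E\sum_wK^t(\rho,w)^2=\lim_n\tfrac1n\operatorname{tr}K^{2t}\le g_0^{2t}.
$$

At most $\Delta^i$ nodes $w$ at depth $i$ have $K^t(\rho,w)\ne0$. The Cauchy–Schwarz inequality therefore gives $a_t(s)\le(1-\Delta s^2)^{-1/2}g_0^t$. Write $\lambda=s^\vartheta$ with $0<\vartheta<1$. Hölder's inequality gives $a_t(\lambda)\le a_t(s)^\vartheta a_t(1)^{1-\vartheta}$, so $g_2\le g_0^\vartheta g_1^{1-\vartheta}$. Since $g_2>g_0$, this forces $g_1>g_2$.

It follows that a.a.s. $K$ has one eigenvalue $g_1+o(1)$, one eigenvalue $g_2+o(1)$, and all others in $[0,g_0]$. In particular $g_2$ is an isolated point of the support of $\nu_2$. Setting $\kappa^2=\nu_2(\{g_2\})>0$ gives $\langle\phi,\sigma\rangle/n\to1$. For (3), take a continuous function that equals $\kappa^{-2}$ near $g_2$ and vanishes on $[0,g_0]$ and near $g_1$. Approximate it uniformly on $[0,g_0+\Delta]$ by a polynomial. ∎

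Seen across a held-out edge, $\phi$ behaves like an independent noisy label. Suppose $G_{j+1}(u)$ is a tree and $x\in\partial G_j(u)$. Let $k_x$ be the number of held-out children of $x$, and let

$$
U_x=\frac1{qd\lambda}\sum_{w\text{ a held-out child of }x}\phi_w .
$$

**Lemma 6.** There is a symmetric channel $\tau_x\mapsto(k_x,U_x)$ with the following properties.

1. $\mathbb E[U_x\mid\tau_x]=\tau_x$ and $\operatorname{Var}(U_x\mid\tau_x)=V<\infty$.
2. The pair $(k_x,\mathrm{sgn}\,U_x)$ is not independent of $\tau_x$.
3. For each $j$, the empirical law over $u$ of $\big(G_j(u),\sigma_{G_j(u)},\mathbf 1_{u\in R},(k_x,U_x)_x\big)$ converges weakly in probability. The limit is $(T_j,\tau,\mathbf 1_{\rho\in R})$ with the channel applied independently on $\partial T_j$.

In (3) of this list, averages also converge for functions that are uniformly Lipschitz in each $U_x$ and bounded at $U=0$.

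*Proof.* For $P$ as in Lemma 5, a.a.s. $\|P(K)\sigma-\phi\|\le2\theta\sqrt n$. Let $\Psi^P=(P(K)\tau)_\rho$ on the $\mathrm{Poisson}(d')$ tree. By Lemma 1, these variables are Cauchy in $L^2$ as $\theta\to0$. Their limit $\Psi$ is odd in $\tau$ and satisfies $\mathbb E[\tau_\rho\Psi]=1$, so $\mathbb E[\Psi\mid\tau_\rho]=\tau_\rho$.

In $T$, the retained component of a held-out child $w$ is a $\mathrm{Poisson}(d')$ tree lying entirely below $w$. Let $\Psi_w$ be $\Psi$ evaluated on this component, and define $U_x$ on the tree with $\Psi_w$ in place of $\phi_w$. Given $(T_j,\tau_{T_j})$, the pairs $(k_x,U_x)$ are independent. Here $k_x$ is $\mathrm{Poisson}(qd)$, and the summands $\Psi_w$ are i.i.d. with mean $\lambda\tau_x$. This proves the first property. The second follows from the law of large numbers, by conditioning on a large value of $k_x$.

For the last claims, replace $\phi$ by $P(K)\sigma$ and $\Psi$ by $\Psi^P$. Then Lemma 1 applies. For a Lipschitz function, the replacement changes the average on the graph by at most a constant times

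$$
\frac1n\sum_w|G_{j+1}(w)|\,\big|\phi_w-(P(K)\sigma)_w\big| .
$$

By the Cauchy–Schwarz inequality this is a.a.s. $O(\theta)$. The expectation on the tree also changes by $O(\theta)$. Let $\theta\to0$. ∎

Given bounded coefficients $c_x(T_j)$, put $F_u=\sum_{x\in\partial G_j(u)}c_xU_x$, with $F_u=0$ if $G_{j+1}(u)$ is not a tree. Let $F$ be the corresponding variable on the tree, and let $f=\sum_{x\in\partial T_j}c_x\tau_x$. By Lemma 6,

$$
\mathbb E[F\mid T_j,\tau_{T_j}]=f,\qquad \mathbb E(F-f)^2=V\,\mathbb E\sum_{x\in\partial T_j}c_x^2 . \tag{5}
$$

The scalar that survives the projection is

$$
\beta(y)=\frac1n\langle X,\phi\rangle=\frac1n\sum_uy_uF_u .
$$

**Proposition 2.** Fix bounded coefficients $c_x(T_j)$ and numbers $\beta_0,\gamma>0$. There are $P,h,t'$ such that a.a.s. Algorithm 1 has accuracy at least $\frac12+\mathsf T^*-\gamma$ on every $y\in\{-1,0,1\}^n$ with $\beta(y)\ge\beta_0$.

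*Proof.* For every $y$, $|X_w|$ is at most a constant times $|G_{j+1}(w)|$. Hence a.a.s. $\|X\|\le C\sqrt n$ for all $y$. By (3), the number $\beta=\beta(y)$ satisfies

$$
\beta_0\le\beta\le\beta_1:=\max(C/\kappa,\beta_0),\qquad \|Y-\beta\phi\|\le C\theta\sqrt n . \tag{6}
$$

The rest of the proof uses only (6).

By Lemmas 2 and 6, choose $h$ so that the best estimator from $T_h$ and $(k_x,\mathrm{sgn}\,U_x)_{x\in\partial T_h}$ succeeds with probability at least $\frac12+\mathsf T^*-\gamma/4$. Next choose $t>0$ so small that

$$
\Pr\big[\,0<|U_x|\le t\text{ for some }x\in\partial T_h\big]\le\gamma/4 ,
$$

and such that neither endpoint of $J=[t\beta_0/(4\beta_1),\,t]$ is an atom of $|U_x|$.

By Lemma 6, a.a.s. at least $(\frac12+\mathsf T^*-\frac34\gamma)n$ nodes $v$ have the following three properties:

- $G_{h+1}(v)$ is a tree;
- no $x\in\partial G_h(v)$ has $|U_x|\in J$;
- the estimator returns $\sigma_v$ on the input $(k_x,\mathrm{sgn}_tU_x)_x$.

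This set of nodes does not depend on $y$.

Put $t'=t\beta_0/2$. If $|U_x|\notin J$ and $|\hat U_x-\beta U_x|<t\beta_0/4$, then $\mathrm{sgn}_{t'}\hat U_x=\mathrm{sgn}_tU_x$. The number of nodes $v$ for which the second inequality fails at some $x$ is at most

$$
\frac4{t\beta_0qd\lambda}\sum_w|G_{h+1}(w)|\,|Y_w-\beta\phi_w|\le C'\theta n ,
$$

by (6) and the Cauchy–Schwarz inequality. The constant $C'$ does not depend on $\theta$ or $y$. Choose $P$ with $C'\theta\le\gamma/4$. ∎

It remains to choose coefficients that keep $\beta(y)$ positive.

*Proof of Theorem 1(a).* By Lemma 4 and (5), we can choose coefficients with

$$
\mathbb E|\tau_\rho-F|\le1-2\epsilon_{\rm loc}+(\epsilon_{\rm loc}-\epsilon).
$$

For $u\in R$ we have $y_uF_u\ge y_u\sigma_u-|\sigma_u-F_u|$. So for every $\epsilon$-liar,

$$
n\beta(y)\ge|R|-2\epsilon pn-\sum_{u\in R}|\sigma_u-F_u| .
$$

The right side does not depend on $y$. By Lemma 6 it is a.a.s. at least $pn(\epsilon_{\rm loc}-\epsilon)/2$. Apply Proposition 2. ∎

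*Proof of Theorem 2(a).* An editor can place labels where $|F_u|$ is largest, so we need coefficients for which $F$ has light tails.

Let $L=\lceil\log_d\log(1/p)\rceil$, and take $j>L$ with $V\mu^{-j}\le p^4$. Start with $c_x=(d\lambda)^{-j}$ on $\partial T_j$. The upward extension is $c_x=\lambda^{-|x|}d^{-j}N_x$, where $N_x$ counts the descendants of $x$ at depth $j$. The second moment of $N_x$ is at most $Cd^{2(j-|x|)}$, so

$$
\mathbb E\sum_{x\in\partial T_i}c_x^2\le C\mu^{-i}.
$$

Call $T_j$ *good* if

$$
N_\rho\le\Lambda d^j\qquad\text{and}\qquad\sum_{|x|>L}c_x^2\le\Lambda\mu^{-L},
$$

and set all coefficients to zero on other trees. By Markov's inequality, $T_j$ is good with probability $1-O(1/\Lambda)$. By the Cauchy–Schwarz inequality, we can therefore fix $\Lambda=\Lambda(a,b)\ge1$ so that

$$
\mathbb E[\tau_\rho F]=\mathbb E[\tau_\rho f]=\mathbb E[d^{-j}N_\rho;\ T_j\text{ good}]\ge\tfrac12 .
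$$

On a good tree, (2) gives

$$
f=\sum_{x\in\partial T_L}c_x\tau_x+\sum_{|x|>L}c_xe_x .
$$

The first sum is at most $\Lambda\lambda^{-L}$ in absolute value. Lemma 3 applies to the second, with $s^2\le\Lambda\mu^{-L}$. So, with $b_*=3\Lambda\lambda^{-L}$,

$$
\mathbb E(|f|-b_*)_+\le\int_{2\Lambda\lambda^{-L}}^\infty2e^{-t^2\mu^L/2\Lambda}\,dt\le(d\lambda)^{-L}e^{-2\Lambda d^L}\le p^2 .
$$

By (5), $\mathbb E|F-f|\le(V\mu^{-j})^{1/2}\le p^2$. Hence $\mathbb E(|F|-b_*)_+\le2p^2$.

Editing entry $u$ changes $y_uF_u$ by at most $2b_*+2(|F_u|-b_*)_+$. By Lemma 6, a.a.s. every $\epsilon$-editor therefore has

$$
\beta(y)\ge p/2-2\epsilon pb_*-4p^2-o(1).
$$

If $\epsilon\le\lambda^L/(24\Lambda)$ and $p\le1/32$, this is at least $p/8-o(1)$. Since $\lambda^L\ge\lambda(\log1/p)^{-\alpha}$, Proposition 2 gives the theorem with $c=\lambda/(24\Lambda)$. ∎

*Proof of Theorem 3(a).* We may assume $\gamma<\mathsf T^*-\epsilon$. Compute the eigenvector $\pm\phi$ directly and use it as $Y$ in Step 4, obtaining $\hat\sigma$. Condition (6) holds with $\beta=1$ for one of $(G,\sigma)$ and $(G,-\sigma)$, and these have the same law. So a.a.s. $|\langle\hat\sigma,\sigma\rangle|\ge2(\mathsf T^*-\gamma)n$.

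The set $R$ is independent of $(\hat\sigma,\sigma)$. Hence for every $\epsilon$-editor,

$$
|\langle\hat\sigma,y\rangle-p\langle\hat\sigma,\sigma\rangle|\le2\epsilon pn+o(n).
$$

Thus $\langle\hat\sigma,y\rangle$ has the same sign as $\langle\hat\sigma,\sigma\rangle$. Output $\hat\sigma$ multiplied by this sign. ∎

## 4 Upper bounds above the thresholds

We now construct the adversaries. Here $c_0$ is the constant of Lemma 1. The constants $C$ and $p_0>0$ depend on $a$ and $b$, and in Theorems 1(b) and 3(b) also on $\epsilon$.

**Theorem 1(b).** Let $\epsilon>\epsilon_{\rm loc}$ and $p<p_0$. There is an $\epsilon$-liar against which every algorithm of radius at most $c_0\log n$ a.a.s. has accuracy within $Cp$ of $\frac12$.

**Theorem 2(b).** Let $p<p_0$ and $\epsilon\ge C(\log1/p)^{-\alpha}$. There is a truthful $\epsilon$-editor against which every algorithm of radius at most $c_0\log n$ a.a.s. has accuracy within $C\sqrt p\log(1/p)$ of $\frac12$.

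**Theorem 3(b).** Let $\epsilon>\mathsf T^*$ and $p<p_0$. There is an $\epsilon$-liar against which every algorithm has expected accuracy at most $\frac12+Cp+o(1)$.

The first two bounds are two-sided, so they also rule out recovering the partition with its two names exchanged. Both rest on the fact that, on a tree, independence from single boundary labels is enough to stop the flow of information.

**Lemma 7.** Let $\tau$ be the broadcast process on a fixed finite tree, and let $S_1,\dots,S_k$ be disjoint connected sets of nodes. Let $y_i$ be generated from $\tau_{S_i}$ using its own independent randomness. Suppose that $y_i$ is independent of $\tau_x$, for each single $x\in S_i$ that has a neighbor outside $S_i$. Then $(y_1,\dots,y_k)$ is independent of $\tau_v$ for every $v\notin\bigcup_iS_i$.

*Proof.* Root the tree at $v$, and let $x_i$ be the node of $S_i$ nearest to $v$. Renumber so that $x_k$ is the deepest of these. No other $S_i$ meets the subtree of $x_k$: being connected and avoiding $x_k$, it would lie strictly below $x_k$.

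By the Markov property, given $\tau_{x_k}$, the variable $y_k$ is independent of $(\tau_v,y_1,\dots,y_{k-1})$. By hypothesis, its conditional law does not depend on $\tau_{x_k}$. So $y_k$ is independent of $(\tau_v,y_1,\dots,y_{k-1})$, and the lemma follows by induction. ∎

In the next two proofs, $y_u$ is a function of a labeled neighborhood of $u$ of constant radius and of independent marks. By Lemma 1, both the number of edits and the accuracy of any algorithm of radius at most $c_0\log n$ can then be computed on the tree. In all three proofs the budget is exceeded with probability $o(1)$, and in that event the adversary makes no changes.

*Proof of Theorem 1(b).* Fix $L\ge1$ with $(1-\delta_L)/2<\epsilon$. For a fixed tree $T_L$, linear programming duality gives

$$
\delta(T_L)=\max\big\{\mathbb E[g\,\tau_\rho]\ :\ |g|\le1,\ \ \mathbb E[g\,\tau_x]=0\ \text{ for all }x\in\partial T_L\big\},
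$$

where $g$ ranges over functions of $\tau_{T_L}$. Replacing a maximizer by its odd part, we may also assume $\mathbb Eg=0$.

Call $u\in R$ *isolated* if $G_L(u)$ is a tree and no other node of $R$ lies within distance $2L$. For isolated $u$, the adversary draws $y_u\in\{\pm1\}$ with mean $g(\sigma_{G_L(u)})$. For every other $u\in R$, it draws $y_u$ uniformly.

On the tree, an isolated label is flipped with probability $(1-\delta(T_L))/2$. So the number of flips is a.a.s. at most

$$
pn\big((1-\delta_L)/2+p\,\mathbb E|T_{2L}|+o(1)\big),
$$

which is less than $\epsilon pn$ for small $p$.

Now condition on $T$ and $R$. The $L$-neighborhoods of isolated nodes are disjoint. On each of them $\tau$ is a broadcast process from the center, since the law of the process does not depend on the choice of root. For $x$ at distance $L$ from an isolated $u$, we have $\mathbb Ey_u=\mathbb E[y_u\tau_x]=0$, so the signs $y_u$ and $\tau_x$ are independent.

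By Lemma 7, the labels seen by the algorithm are independent of $\tau_\rho$, unless $\rho$ is within distance $L$ of $R$. That event has probability at most $p\,\mathbb E|T_L|$. ∎

A truthful adversary cannot flip labels. Instead, it reveals a few nodes whose surroundings are extremely misleading.

*Proof of Theorem 2(b).* Put

$$
N=\frac{\log(1/p)}{4\log(1/\eta)},\qquad L_0=\lfloor\log_dN\rfloor .
$$

The adversary privately enlarges $R$ to a set $S$, by adding each other node with probability $(\sqrt p-p)/(1-p)$. Then $S$ contains each node with probability $\sqrt p$. Given $S$, each of its nodes is in $R$ independently with probability $\sqrt p$.

Let $L(u)$ be the largest $L\le L_0$ such that $G_L(u)$ has at most $N$ nodes. Call $u\in S$ *usable* if $L(u)\ge1$, the graph $G_{L_0}(u)$ is a tree, and no other node of $S$ lies within distance $2L_0$.

For usable $u$, let $\mathcal E_u$ be the event that $\sigma_x=-\sigma_u$ for every $x\in\partial G_{L(u)}(u)$. Let $\pi_u$ be the probability of this event under the broadcast process on the tree $G_{L(u)}(u)$. Then $\pi_u\ge\eta^N=p^{1/4}$. The adversary acts as follows.

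- If $u$ is usable and $u\in R$, it reveals $\sigma_u$.
- If $u$ is usable, $u\notin R$ and $\mathcal E_u$ holds, it reveals $\sigma_u$ with probability
$$
\frac{\sqrt p\,\lambda^{L(u)}}{(1-\sqrt p)\,\pi_u},
$$
which is at most $1$ for small $p$.
- In all other cases it sets $y_u=0$.

On the tree, condition on $T$ and $S$, and regard membership in $R$ as part of the randomness that generates $y_u$. For usable $u$ and $x$ at distance $L(u)$ from $u$, the first two cases contribute

$$
\mathbb E[y_u\tau_x]=\sqrt p\,\lambda^{L(u)}-\sqrt p\,\lambda^{L(u)}=0 .
$$

The law of $(y_u,\tau_x)$ is invariant under negating both coordinates. So $\Pr[y_u=0\mid\tau_x]$ does not depend on $\tau_x$, and

$$
\Pr[y_u=1\mid\tau_x=1]-\Pr[y_u=1\mid\tau_x=-1]=\mathbb E[y_u\tau_x]=0 .
$$

Thus $y_u$ is independent of $\tau_x$. By Lemma 7, the labels seen by the algorithm are independent of $\tau_\rho$, unless $\rho$ is within distance $L_0$ of $S$. That event has probability at most $\sqrt p\,\mathbb E|T_{L_0}|=O(\sqrt p\log(1/p))$.

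It remains to count the edits. A node of $R$ is hidden only if it is not usable. A usable node is newly revealed with probability $\sqrt p\,\lambda^{L(u)}$. So on the tree the root is edited with probability at most

$$
p\big(\mathbb E\lambda^{L(\rho)}+\sqrt p\,\mathbb E|T_{2L_0}|\big),
$$

where the first term includes the case $L(\rho)=0$. The second term is $O(\sqrt pN^2)$. For $i<L_0$, Markov's inequality gives $\Pr[L(\rho)=i]\le\Pr[|T_{i+1}|>N]=O(d^i/N)$. Since $d\lambda>1$ and $d^{L_0}\le N$,

$$
\mathbb E\lambda^{L(\rho)}\le\lambda^{L_0}+O\Big(\frac1N\sum_{i<L_0}(d\lambda)^i\Big)=O(\lambda^{L_0})=O\big((\log1/p)^{-\alpha}\big).
$$

The adversary is therefore a.a.s. within its budget when $C$ is large enough. ∎

Against a global algorithm, each reported label must be independent of its whole boundary jointly.

*Proof of Theorem 3(b).* Fix $L\ge1$ with $\mathbb E|m_L|/2<\epsilon$. Let $u_1,\dots,u_k$ be the isolated nodes of $R$, as in the proof of Theorem 1(b), and let $I_i=G_{L-1}(u_i)$. The other nodes of $R$ receive independent uniform labels.

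The adversary treats $u_1,\dots,u_k$ in order. Let $\mathcal F_i$ be generated by $G$, $R$, the labels $\sigma$ outside $I_i\cup\dots\cup I_k$, and $y_{u_1},\dots,y_{u_{i-1}}$. Put $M_i=\mathbb E[\sigma_{u_i}\mid\mathcal F_i]$. If $\sigma_{u_i}=\mathrm{sgn}\,M_i$, the adversary flips the label with probability $|M_i|/(1+|M_i|)$. Otherwise it keeps the label.

Given $\mathcal F_i$, a flip has probability $|M_i|/2$, and $y_{u_i}$ is uniform. So, given $(G,R)$, the vector $y$ is independent of the labels outside $\bigcup_iI_i$. By symmetry each of those labels is uniform given $(G,R)$. The expected accuracy of any algorithm is therefore at most $\frac12+p\,\mathbb E|T_L|+o(1)$.

To count the flips, let $\tilde M_i$ be the tree posterior mean $m_L$ computed from $G_L(u_i)$ and its boundary labels. It is $\mathcal F_i$-measurable. Given $G$, $R$ and all labels outside $I_i$, the law of $\sigma_{I_i}$ is proportional to

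$$
\prod_{\text{edges }xw}(1+\lambda\sigma_x\sigma_w)\prod_{\text{non-edges }xw}\Big(1-\frac{d(1+\lambda\sigma_x\sigma_w)}n\Big),
$$

where the products run over pairs meeting $I_i$. The first product alone gives the tree posterior. As $\sigma_{I_i}$ varies, the logarithm of the second varies by

$$
O\Big(\frac{|I_i|}n\Big(\Big|\sum_w\sigma_w\Big|+|G_L(u_i)|\Big)\Big),
$$

which is a.a.s. $o(1)$ uniformly in $i$. The earlier reports depend only on $G$, $R$, labels outside $I_i$ and independent coins. Taking conditional expectations given $\mathcal F_i$ therefore yields $\mathbb E\sum_i|M_i-\tilde M_i|=o(n)$.

The number of flips at isolated nodes differs from $\sum_i|M_i|/2$ by a martingale of variance at most $n$. By Lemma 1, the total number of flips is thus a.a.s. at most

$$
pn\big(\mathbb E|m_L|/2+p\,\mathbb E|T_{2L}|+o(1)\big),
$$

which is less than $\epsilon pn$ for small $p$. ∎

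## A When Global Information Helps

Here we compare the two tolerances.

**Proposition 1.** For all $a>b>0$ with $\mu>1$,

$$
0<\frac{\mu-1}{4\mu}\le\epsilon_{\rm loc}<\mathsf T^* .
$$

*Proof.* For the lower bound, let $Z=(d\lambda)^{-L}\sum_{x\in\partial T_L}\tau_x$. Then $\mathbb E[\tau_\rho Z]=1$ and $\mathbb EZ^2=\sum_{i=0}^L\mu^{-i}\le\mu/(\mu-1)$. Since $|1-x|\le1-x+x^2/2$ for all real $x$,

$$
\delta_L\le\mathbb E|1-t\tau_\rho Z|\le1-t+\frac{t^2\mu}{2(\mu-1)} .
$$

Taking $t=(\mu-1)/\mu$ gives $\delta_L\le1-(\mu-1)/(2\mu)$, as required.

For the strict inequality, we show that the best estimator is sometimes a majority of three signs, which no linear function can imitate. If a sign has mean $m$, its expected distance from a real number $f$ is

$$
\tfrac{1+m}2|1-f|+\tfrac{1-m}2|1+f|\ \ge\ 1-|m|+|m|\,|f-\mathrm{sgn}\,m| .
$$

So the optimal linear estimator $f$ at depth $L\ge2$ satisfies

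$$
\delta_L-(1-\mathbb E|m_L|)\ge\mathbb E\big[|m_L|\,|f-\mathrm{sgn}\,m_L|\big]. \tag{7}
$$

The left side tends to $2(\mathsf T^*-\epsilon_{\rm loc})$. It remains to bound the right side below, uniformly in $L$.

Condition on the root having exactly three children. Let $m^{(i)}$ be the posterior mean of the $i$th child given its own subtree and boundary labels, and put $h_i=\operatorname{artanh}(\lambda m^{(i)})$. Then $m_L=\tanh(h_1+h_2+h_3)$.

Let $Q$ be the law under which the three subtrees carry independent broadcast processes with uniform root labels. The true law of the trees and their boundary labels has density

$$
\tfrac12\prod_i(1+\lambda m^{(i)})+\tfrac12\prod_i(1-\lambda m^{(i)})\ge(1-\lambda)^3
$$

with respect to $Q$. Under $Q$, the $m^{(i)}$ are independent copies of $m_{L-1}$.

Since $\mathbb E|m_{L-1}|\ge2\mathsf T^*$, we have $|h_i|\in[\lambda\mathsf T^*,\operatorname{artanh}\lambda]$ with $Q$-probability at least $\mathsf T^*$. Cover this range by finitely many intervals $[s,3s/2]$ with $s\ge\lambda\mathsf T^*$. One of them contains $|h_i|$ with probability at least some $\pi_0>0$ independent of $L$. Let $\mathcal E$ be the event that all three $|h_i|$ lie in that interval. On $\mathcal E$ we have $|m_L|\ge\tanh(\lambda\mathsf T^*/2)$, and $\mathrm{sgn}\,m_L$ is the majority of the signs of the $h_i$.

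Both $Q$ and $\mathcal E$ are invariant under negating the boundary labels of any one subtree. Index the eight configurations of an orbit in $\mathcal E$ by the signs of $(h_1,h_2,h_3)$. By linearity,

$$
f(+,+,+)=f(+,+,-)+f(+,-,+)+f(-,+,+),
$$

while $\mathrm{sgn}\,m_L=1$ at all four of these configurations. The four values of $|f-1|$ therefore sum to at least $2$. So the average of $|f-\mathrm{sgn}\,m_L|$ over the orbit is at least $1/4$, and the right side of (7) is at least

$$
\frac{e^{-d}d^3}{6}\,(1-\lambda)^3\,\pi_0^3\,\frac{\tanh(\lambda\mathsf T^*/2)}4>0 .
$$

This bound does not depend on $L$, which completes the proof. ∎
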